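# Removable Sets for Variational Convexity and Propagation of Its Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the set of pairs $(x,v)$ can be at which a function on $\mathbb R^n$, $n\ge2$, fails to be variationally convex. Prox-regularity is not assumed. We use only a closedness condition, which is necessary for variational convexity and holds for every function that is continuous relative to a closed domain. It turns out that failure is never isolated. More precisely, a set of zero $(n-1)$-dimensional Hausdorff measure is removable if and only if it contains no segment $\{x\}\times[v,v']$, and the exponent $n-1$ is sharp. The reason is that failure on such a set propagates through the subdifferential at a fixed point. We also describe the subdifferential graph near these sets and show that Fréchet stationarity still implies local optimality there. This gives second-order sufficient conditions for nonlinear programs at points where Lagrange multipliers need not exist.

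## 1. Introduction

*Variational convexity*, due to Rockafellar [9], is a property of a pair $(\bar x,\bar v)$ in the graph of the limiting subdifferential of a lower semicontinuous (l.s.c.) function $\varphi\colon\mathbb R^n\to\overline{\mathbb R}:=(-\infty,\infty]$. It says that near this pair the subgradients of $\varphi$, and the associated function values, are those of a convex minorant. The property makes stationarity sufficient for local optimality, and it holds for many functions that are not locally convex.

Khanh, Mordukhovich and Phat [5] characterized variational convexity as prox-regularity combined with either local convexity of Moreau envelopes or positive-semidefiniteness of generalized Hessians. Their second-order test involves all pairs in a neighborhood, and they asked whether the reference pair alone could suffice. We ask the opposite question.

*Is the reference pair needed at all? If $\varphi$ is variationally convex at all the other nearby pairs, or at all of them outside a small set, is it variationally convex at $(\bar x,\bar v)$?*

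For several closely related properties the answer is negative. Variational strong convexity of $\|x\|^4$ fails at exactly one pair, and so does prox-regularity of $-\|x\|^{3/2}$. Local maximal monotonicity of $x\mapsto\{x,2x\}$ also fails at exactly one pair. On the real line, $\min\{x,0\}$ has an isolated failure of variational convexity itself.

Our *principal result* is that variational convexity behaves differently when $n\ge2$. A set of pairs of zero $(n-1)$-dimensional Hausdorff measure is *removable* if and only if it contains no *vertical segment* $\{x\}\times[v,v']$, $v\ne v'$. In particular, isolated singularities are removable, as in Hartogs' theorem. The result follows from a *propagation theorem*: if failure is confined to a set of this size and occurs at $(\bar x,\bar v)$, then it occurs at $(\bar x,v)$ for all nearby $v\in\partial\varphi(\bar x)$, and these subgradients include a segment.

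We also identify the possible obstructions. Near such a pair the subdifferential graph is a finite *branched covering* of a ball. Variational convexity holds exactly when there is one sheet and $\bar v$ is a regular subgradient. Regularity of $\bar v$ alone already yields local optimality, whatever the number of sheets.

The closest earlier work is of two kinds. The second-order tests of [5], and their extensions by Gfrerer [2] and by Khanh, Mordukhovich, Phat and Viet [6], presuppose prox-regularity at the reference pair. Under that assumption our question is easy: the Moreau envelope is of class $\mathcal C^{1,1}$, so its convexity can be tested almost everywhere. Here prox-regularity has to be proved. The local-to-global results of Phat and Rockafellar [7], and those of [4] for monotone operators, impose their hypotheses at all the pairs concerned.

On the other side, Tabor and Tabor [11] showed that a continuous function is convex if it is locally convex outside a closed set of zero $(n-1)$-dimensional measure. Finer results on such sets are in [8, 3]. We borrow from [11] the idea of working along segments that miss the exceptional set, and we combine it with classical path lifting. Their theorem does not apply here, because variational convexity does not control convexity at points whose subgradients are far from $\bar v$. Vertical segments and multiple sheets have no counterpart in that theory.

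Section 2 contains the definitions and the examples that show sharpness. Section 3 constructs lifts of segments to the subdifferential graph. Propagation and removability are proved in Section 4, and the structure of the graph is described in Section 5. Section 6 treats local optimality and nonlinear programming, and Section 7 lists the remaining questions.

## 2. Preliminaries and Discussions

Throughout, $n\ge2$ and $\varphi\colon\mathbb R^n\to\overline{\mathbb R}$ is proper and l.s.c. The regular and limiting subdifferentials are denoted by $\widehat\partial\varphi$ and $\partial\varphi$, and the corresponding normal cones by $\widehat N$ and $N$; see [10]. We write $\mathbb B_r(a)$ for a closed ball and $\mathcal H^k$ for Hausdorff measure. Pairs $p=(x,v)$ carry the Euclidean norm. A set of pairs is *monotone* if $\langle x-x',v-v'\rangle\ge0$ for any two of its elements.

**Definition 2.1 (variational convexity).** The function $\varphi$ is *variationally convex* at $(\bar x,\bar v)\in\operatorname{gph}\partial\varphi$ if there are a convex neighborhood $U\times V$ of $(\bar x,\bar v)$, a number $\varepsilon>0$, and an l.s.c. convex function $\psi$ with $\psi\le\varphi$ on $U$ such that the set
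$$\{(x,v)\in\operatorname{gph}\partial\varphi\cap(U\times V)\mid \varphi(x)<\varphi(\bar x)+\varepsilon\}\tag{2.1}$$
equals $\operatorname{gph}\partial\psi\cap(U\times V)$, and $\varphi(x)=\psi(x)$ at its elements. We then call the pair *good*, and otherwise *exceptional*. For $\sigma\in\mathbb R$, the function is *variationally $\sigma$-convex* at $(\bar x,\bar v)$ if $\varphi-\frac\sigma2\|\cdot-\bar x\|^2$ is variationally convex there.

We may take $\psi$ convex on all of $\mathbb R^n$. For $\sigma>0$, the last notion is variational strong convexity with modulus $\sigma$ [5, Lemma 4.2]. Every good pair $(x,v)$ satisfies
$$\varphi(y)\ge\varphi(x)+\langle v,y-x\rangle\quad\text{for all $y$ near $x$}.\tag{2.2}$$

**Proposition 2.2 (known facts).**

**(i)** [9, Theorem 1] If $\bar v\in\widehat\partial\varphi(\bar x)$, then $(\bar x,\bar v)$ is good if and only if some set of the form (2.1) is monotone.

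**(ii)** [10, Theorems 2.26, 12.15, 12.17] Let $\psi$ be proper, l.s.c. and convex, and let $\lambda>0$. Then $(x,v)\mapsto x+\lambda v$ is a bi-Lipschitz map of $\operatorname{gph}\partial\psi$ onto $\mathbb R^n$. The Moreau envelope $e_\lambda\psi$ is $\mathcal C^1$, with value $\psi(x)+\frac\lambda2\|v\|^2$ and gradient $v$ at $x+\lambda v$.

**(iii)** [10, Theorem 8.6, Corollary 8.47] The set $\widehat\partial\varphi(x)$ is closed. Every $(x,v)\in\operatorname{gph}\partial\varphi$ is a limit of pairs $(x_k,v_k)$ such that $\varphi(x_k)\to\varphi(x)$ and $v_k$ is a proximal subgradient at $x_k$.

**Definition 2.3 (closed localizations and exceptional sets).** Let $\bar p=(\bar x,\bar v)\in\operatorname{gph}\partial\varphi$ and $r,\varepsilon>0$. The set
$$G:=\{(x,v)\in\operatorname{gph}\partial\varphi\mid \|x-\bar x\|\le r,\ \|v-\bar v\|\le r,\ \varphi(x)<\varphi(\bar x)+\varepsilon\}$$
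is a *closed localization* around $\bar p$ if it is compact and $(x,v)\mapsto\varphi(x)$ is continuous on it. We denote by $G^\circ$ the part of $G$ where both norm inequalities are strict. The *exceptional set* $S$ consists of the exceptional pairs in $G^\circ$.

**Remark 2.4 (discussion on closed localizations).**

**(i)** If $\varphi$ is continuous relative to a closed domain, then closed localizations exist around every pair. This covers a continuous cost plus the indicator function of an arbitrary closed set.

**(ii)** Closed localizations exist around every good pair of every l.s.c. function. Indeed, $G$ can then be taken to be a compact piece of $\operatorname{gph}\partial\psi$, and $\psi$ is continuous on this graph by the subgradient inequality.

**(iii)** Closedness survives a decrease of $r$. If $f$ is $\mathcal C^2$, then $(x,v)\mapsto(x,v+\nabla f(x))$ carries $G$ to a set that agrees, near the image of $\bar p$, with a closed localization for $\varphi+f$. To see this, replace $\varepsilon$ by $\varepsilon/2$ and use the continuity of $\varphi$ on $G$.

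In the following examples $x=(x',x_n)$. Recall that the limiting subdifferential of a minimum of finitely many continuous functions lies in the union of the subdifferentials of the active ones.

**Example 2.5 (two convex functions in contact).** Let $K\subset\mathbb R^{n-1}$ be compact and nowhere dense. Take a smooth function $h\ge0$ with zero set $K$ and $\|\nabla^2h\|\le2$, and put
$$\varphi:=\min\{\psi_1,\psi_2\},\qquad\psi_1(x):=\|x'\|^2+|x_n|,\qquad\psi_2(x):=\|x'\|^2+|x_n-h(x')|.$$
Both $\psi_i$ are convex. In the region $|v_n|<1$, the graph of $\partial\varphi$ consists of the pairs
$$a(x',t):=\big((x',0),(2x',t)\big),\qquad b(x',t):=\big((x',h(x')),(2x'-t\nabla h(x'),t)\big),\qquad |t|<1.$$
For $x'\notin K$ these pairs are good, since $\varphi$ equals one of the $\psi_i$ near the base point. For $x'\in K$ they coincide and are exceptional. Indeed, $a(y',t+s)$ and $b(y',t)$ violate monotonicity whenever $y'\notin K$ and $s>0$.

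The exceptional set in this region is thus a bi-Lipschitz copy of $K\times(-1,1)$. Its Hausdorff dimension can be any number in $[1,n]$. For $K=\{0\}$ it is a single vertical interval.

**Example 2.6 (failure of regularity).** Let $\varphi(x):=\min\{\max\{x_n,0\},\,\|x'\|-x_n\}$. In the region $|v_n|<1$, the graph of $\partial\varphi$ agrees with that of the convex function $\max\{x_n,0\}$. The two functions coincide near each $x\ne0$ with $x_n\le0$. Since $\varphi(se_n)=-s$ for $s>0$, no vector $te_n$ with $0\le t<1$ is a regular subgradient at the origin. The exceptional set in this region is therefore $\{0\}\times[0,1)e_n$.

**Example 2.7 (an exceptional set of finite measure).** Let $\theta$ be the piecewise affine interpolant of $-t^2$ at $0$ and at the points $2^{-k}$, $k\in\mathbb Z$. Put $\varphi(x):=\theta(\|x\|_\infty)$. Then $\partial\varphi(0)=\widehat\partial\varphi(0)=\{0\}$, but the origin is a strict *maximizer*, so $(0,0)$ is exceptional.

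Each shell $2^{-k-1}\le\|x\|_\infty\le2^{-k}$ is a union of $2n$ polytopes $P$ on which $\varphi$ is affine, with gradient $g_P$. All the other exceptional pairs lie in the sets $\operatorname{bd}P\times\{g_P\}$. Hence, near the origin,
$$\mathcal H^{n-1}(S)\le C\sum_{k\ge0}2^{-k(n-1)}<\infty.$$
All the sets $\partial\varphi(x)$ are finite, so $S$ contains no vertical segment.

**Example 2.8 (isolated failure without closedness).** Let $\varphi(te_1):=-t$ for $t\ge0$ and $\varphi:=0$ elsewhere. The pairs with $\|v\|<1$ are the pairs $(x,0)$ with $x$ outside the open ray. The function vanishes at all of them, so it is subdifferentially continuous there. All these pairs are good except $(0,0)$, where $\widehat\partial\varphi(0)=\emptyset$.

## 3. Continuation of Subgradients along Segments

The *standing assumption* of this section is that $G$ is a closed localization around $\bar p$ with
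$$\mathcal H^{n-1}(S)=0.\tag{3.1}$$
By Remark 2.4(iii), we may normalize $\bar x=\bar v=0$ and $\varphi(0)=0$. For $\lambda>0$ define
$$\pi_\lambda(x,v):=x+\lambda v,\qquad\Phi_\lambda(x,v):=\varphi(x)+\tfrac\lambda2\|v\|^2,$$
and abbreviate $\pi:=\pi_1$ and $\Phi:=\Phi_1$.

For a fixed $\lambda$, call a vector $d\ne0$ *free at $z$* if $z+td\notin\pi_\lambda(S)$ for all $t>0$. The radial projection from $z$ is locally Lipschitz off $z$, so it maps $\pi_\lambda(S)\setminus\{z\}$ to a null subset of the sphere. Hence *the vectors free at any given $z$ are dense in $\mathbb R^n$*.

We begin with the good pairs. The use of $\pi_\lambda$ to bound the size of a subdifferential graph from below, as in part (iii), follows Drusvyatskiy, Ioffe and Lewis [1].

**Lemma 3.1 (good pairs).**

**(i)** Near a good pair of $G^\circ$, the set $G$ consists of good pairs and coincides with $\operatorname{gph}\partial\psi$, where $\psi$ is l.s.c., convex, and equal to $\varphi$ at these pairs. In particular, every $\pi_\lambda\colon G\to\mathbb R^n$ is a local homeomorphism there.

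**(ii)** A pair $(x,v)\in G^\circ$ is good if and only if $v\in\widehat\partial\varphi(x)$ and $G$ is monotone near $(x,v)$.

**(iii)** The good pairs are dense in $G^\circ$.

**Proof.** Take $\psi$ and the set (2.1) at a good pair $p\in G^\circ$. By continuity of $\varphi$ on $G$, the pairs of $G$ near $p$ belong to that set. By continuity of $\psi$ on its subdifferential graph, the pairs of $\operatorname{gph}\partial\psi$ near $p$ belong to $G$. The same $\psi$ verifies Definition 2.1 at all these pairs. This proves (i), and (ii) follows from (i), (2.2), and Proposition 2.2(i).

For (iii), let $Q\ne\emptyset$ be relatively open in $G^\circ$. By Proposition 2.2(iii), it contains a pair $(x_0,v_0)$ with $v_0$ a proximal subgradient. For small $\lambda,\eta>0$ and $z_0:=x_0+\lambda v_0$, the point $x_0$ is then the unique minimizer of $\varphi+\frac1{2\lambda}\|\cdot-z_0\|^2$ on $\mathbb B_\eta(x_0)$.

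Let $x(z)$ be a minimizer of the same problem with $z$ in place of $z_0$. Compactness and lower semicontinuity give $x(z)\to x_0$ and $\varphi(x(z))\to\varphi(x_0)$ as $z\to z_0$. By Fermat's rule, $\big(x(z),(z-x(z))/\lambda\big)\in Q$ for all $z$ near $z_0$. Thus $\pi_\lambda(Q)$ has interior points, and $Q\not\subset S$ by (3.1). $\square$

**Definition 3.2 (arcs).** A *$\lambda$-arc with velocity $d$* is a continuous path $p_t=(x_t,v_t)\in G$, $0\le t\le T\le1$, such that $\pi_\lambda(p_t)=\pi_\lambda(p_0)+td$ and, for all $s,t$,
$$\langle x_t-x_s,v_t-v_s\rangle\ge0,\tag{3.2}$$
$$\Phi_\lambda(p_t)-\Phi_\lambda(p_s)=\int_s^t\langle v_\tau,d\rangle\,d\tau.\tag{3.3}$$
The arc is *complete* if $T=1$.

Since $(t-s)d=(x_t-x_s)+\lambda(v_t-v_s)$, condition (3.2) yields
$$\|x_t-x_s\|^2+\lambda^2\|v_t-v_s\|^2\le(t-s)^2\|d\|^2,\tag{3.4}$$
$$(t-s)\langle x_t-x_s,d\rangle\ge\|x_t-x_s\|^2,\qquad(t-s)\langle v_t-v_s,d\rangle\ge0.\tag{3.5}$$
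In particular, $0\le\langle v_t-v_0,d\rangle\le t\|d\|^2/\lambda$. Inserting this in (3.3) shows that every complete arc satisfies
$$\Phi_\lambda(p_0)+\langle v_0,d\rangle\ \le\ \Phi_\lambda(p_1)\ \le\ \varphi(x_0)+\frac1{2\lambda}\|\pi_\lambda(p_1)-x_0\|^2.\tag{3.6}$$

The reverse of a complete arc is a complete arc. Furthermore, any sequence of $\lambda$-arcs with convergent velocities, extended as constants to $[0,1]$, has a subsequence converging uniformly to a $\lambda$-arc. This follows from (3.4), the compactness of $G$, and the continuity of $\Phi_\lambda$ on $G$.

**Lemma 3.3 (existence and separation of arcs).** Fix $\lambda>0$.

**(i)** Every continuous path in $G^\circ\setminus S$ with $\pi_\lambda(p_t)=\pi_\lambda(p_0)+td$ is a $\lambda$-arc.

**(ii)** For every $p_0\in G^\circ$ and $d\in\mathbb R^n$ there is a $\lambda$-arc from $p_0$ with velocity $d$ that is complete or ends in $G\setminus G^\circ$.

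**(iii)** Let $d$ be free at $z$. If two complete $\lambda$-arcs in $G^\circ$ with velocity $d$ start at distinct points of $\pi_\lambda^{-1}(z)$, then they end at distinct points.

**Proof.** By Lemma 3.1(i) and Proposition 2.2(ii), the path in (i) is Lipschitz, satisfies (3.3), and has $\langle\dot x_t,\dot v_t\rangle\ge0$ almost everywhere. The last inequality says that $\dot x_t$ lies in the closed ball $\{\xi\mid\langle\xi,d-\xi\rangle\ge0\}$. The averages $(x_t-x_s)/(t-s)$ lie in the same ball, which is (3.2).

Next, consider two continuous paths of good pairs, defined on an interval, that have the same image under $\pi_\lambda$ at each time. By local injectivity of $\pi_\lambda$, they agree everywhere or nowhere. Applying this on $(0,1]$ and letting $t\downarrow0$ proves (iii).

For (ii), suppose first that $p_0$ is good and $d$ is free at $\pi_\lambda(p_0)$. Any continuous lift in $G^\circ$ of $t\mapsto\pi_\lambda(p_0)+td$ that starts at $p_0$ consists of good pairs. Such a lift exists for small $t$ and is unique. Let $T\le1$ be the supremum of the times up to which it exists. By (i) and (3.4), the lift has a limit $p_T\in G$ and is an arc on $[0,T]$. If $T<1$ and $p_T\in G^\circ$, then $p_T$ is good and the lift continues, a contradiction.

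In general, choose good pairs $p^k\to p_0$ and vectors $d_k\to d$ free at $\pi_\lambda(p^k)$. Take a uniform limit of the arcs just constructed. The required alternative passes to the limit because $G\setminus G^\circ$ is closed. $\square$

An arc may pass through exceptional pairs, and it need not be determined by its initial data. Nevertheless, short arcs aimed at $\pi(\bar p)$ must end at $\bar p$.

**Lemma 3.4 (arcs to the reference pair).** There is $\delta\in(0,r/32)$ such that the following hold for $p=(x,v)\in G$.

**(i)** If $\|p\|\le3\delta$, then a complete $1$-arc joins $0$ to $p$. Consequently, $\langle x,v\rangle\ge0$, $\|p\|\le\|\pi(p)\|$, and $\Phi(p)\ge0$.

**(ii)** If $\|p\|\le\delta$, then $\varphi(x)\ge0$.

**Proof.** Take $\lambda=1$ and a vector $d$ free at $0$ with $\|d\|<r/4$. The set $Z:=\{q\in G\mid\|q\|\le r/2,\ \pi(q)=d\}$ is compact and consists of good pairs. It is therefore discrete, and so finite.

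By Lemma 3.3 and (3.4), each $p\in G$ with $\|p\|\le r/4$ and $\pi(p)=0$ starts a complete arc with velocity $d$ ending in $Z$, and distinct pairs $p$ give distinct endpoints. There are thus finitely many such pairs. Choose $\delta<r/32$ so that $0$ is the only one in $\mathbb B_{8\delta}(0)$.

If $\|p\|\le3\delta$, then $\|\pi(p)\|<5\delta$. The arc from $p$ with velocity $-\pi(p)$ given by Lemma 3.3(ii) stays in $\mathbb B_{8\delta}(0)$. Hence it is complete and ends at $0$. Its reverse, together with (3.2), (3.4), and (3.6), gives (i).

If $\|p\|\le\delta$, a complete $1$-arc from $p$ with velocity $-v$ ends at some $q$ with $\|q\|\le2\delta$ and $\pi(q)=x$. By (i) and (3.6), $0\le\Phi(q)\le\varphi(x)$. $\square$

## 4. Propagation of Failure and Removable Sets

The two lemmas of this section keep the assumption and normalization of Section 3. The first one transports monotonicity from a good pair back to the reference pair.

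**Lemma 4.1 (monotonicity via a common endpoint).** Fix $\lambda>0$ and $d\in\mathbb R^n$. Suppose that all $\lambda$-arcs from $0$ with velocity $d$ stay in $G^\circ$, and that the complete ones all end at the same good pair $q$. Then $G$ is monotone near $0$.

**Proof.** Otherwise there are pairs $p^k,\tilde p^k\to0$ in $G$ that violate monotonicity. For large $k$, Lemma 3.3(ii) and (3.4) provide a complete $\lambda$-arc from $p^k$ to a pair $\hat p^k$ with $\pi_\lambda(\hat p^k)=\pi_\lambda(\tilde p^k)=:z_k$. We have $\hat p^k\to0$ by (3.4), and $\hat p^k\ne\tilde p^k$ by (3.2).

Choose $d_k\to d$ free at $z_k$. Take the arcs of Lemma 3.3(ii) with velocity $d_k$ from $\hat p^k$ and from $\tilde p^k$. Along a subsequence, both converge uniformly to arcs from $0$ with velocity $d$. The limits stay in $G^\circ$, so for large $k$ the approximating arcs stay in $G^\circ$ and are complete.

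Both endpoints therefore converge to $q$. They have the same image under $\pi_\lambda$, and they are distinct by Lemma 3.3(iii). This contradicts the injectivity of $\pi_\lambda$ on $G$ near $q$. $\square$

**Lemma 4.2 (convexity via a gap in the subgradients).** Let $0<\rho<r$, and let $O\subset\operatorname{int}\mathbb B_r(0)$ be open and convex. Suppose that, among the pairs $(x,v)\in G$ with $x\in O$, none has $\|v\|=\rho$ and at least one has $\|v\|<\rho$. Then $\varphi$ is finite and convex on $O$.

**Proof.** Put $\Gamma:=\{(x,v)\in G\mid x\in O,\ \|v\|<\rho\}$, and fix $(x_0,v_0)\in\Gamma$ and $y\in O$. Take the $\lambda$-arc of Lemma 3.3(ii) from $(x_0,v_0)$ with velocity $y-x_0$. The points
$$x_t=x_0+t(y-x_0)+\lambda(v_0-v_t)$$
lie within $2\lambda r$ of $[x_0,y]$, and hence in $O$ when $\lambda$ is small. Then $\|v_t\|$ never reaches $\rho$, so the arc stays in $\Gamma$ and is complete.

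Along some sequence $\lambda\downarrow0$, the endpoints converge to a pair $(y,v)\in G$ with $\|v\|\le\rho$. This pair belongs to $\Gamma$. The first inequality in (3.6) and the continuity of $\varphi$ on $G$ give
$$\varphi(y)\ge\varphi(x_0)+\langle v_0,y-x_0\rangle.$$
Thus every point of $O$ carries a pair of $\Gamma$, and every such pair defines an affine function supporting $\varphi$ on $O$. Convexity follows. $\square$

We can now prove the propagation theorem.

**Theorem 4.3 (propagation of failure).** Let $G$ be a closed localization around an exceptional pair $(\bar x,\bar v)$, and let $\mathcal H^{n-1}(S)=0$. Put
$$F_\rho:=\partial\varphi(\bar x)\cap\mathbb B_\rho(\bar v),\qquad\Sigma_\rho:=\{v\in F_\rho\mid\|v-\bar v\|=\rho\}.$$
Then the following hold for all sufficiently small $\rho>0$.

**(i)** Every pair in $\{\bar x\}\times F_\rho$ is exceptional.

**(ii)** The set $F_\rho$ is star-shaped with respect to $\bar v$, and $\Sigma_\rho\ne\emptyset$. Hence $S$ contains a vertical segment issuing from $(\bar x,\bar v)$.

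**(iii)** If $\bar v\in\widehat\partial\varphi(\bar x)$, then $\bar v\in\operatorname{conv}\Sigma_\rho$.

**Proof.** Normalize as in Section 3, and take $\rho\le\delta$ with $\delta$ from Lemma 3.4.

If (i) fails for arbitrarily small $\rho$, then there are good pairs $(0,u_k)$ with $u_k\to0$. Since $\widehat\partial\varphi(0)$ is closed, it contains $0$. Fix $u:=u_k$ with $\|u\|<r$. By (2.2), we can choose $\lambda>0$ such that $\lambda\|u\|<r$ and
$$\varphi(x)\ge\langle u,x\rangle\quad\text{whenever }\|x\|\le\lambda\|u\|.\tag{4.1}$$
By (3.4), every $\lambda$-arc from $0$ with velocity $\lambda u$ has $\|x_t\|\le\lambda\|u\|$ and $\|v_t\|\le\|u\|$. It therefore stays in $G^\circ$. For a complete arc we have $v_1=u-x_1/\lambda$, and the second inequality in (3.6) becomes
$$\varphi(x_1)-\langle u,x_1\rangle+\frac1{2\lambda}\|x_1\|^2\le0.$$
In view of (4.1), this forces $x_1=0$. All complete arcs thus end at the good pair $(0,u)$. By Lemmas 4.1 and 3.1(ii), the pair $0$ is good, a contradiction.

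For (ii), let $v\in F_\rho$ and join $0$ to $(0,v)$ by a complete $1$-arc. Its velocity is $v$. By (3.5), the function $t\mapsto\langle x_t,v\rangle$ is nondecreasing. It vanishes at both ends, and so identically. Using (3.5) again gives $\|x_t\|^2\le t\langle x_t,v\rangle=0$. Therefore $p_t=(0,tv)$, which shows that $[0,v]\subset F_\rho$.

If $\Sigma_\rho$ were empty, compactness of $G$ would give an open ball $O$ around $0$ that carries no pair of $G$ with $\|v\|=\rho$. By Lemma 4.2, $\varphi$ would be convex on $O$, and the pair $0$ would be good. This proves (ii).

For (iii), suppose that $0\notin\operatorname{conv}\Sigma_\rho$. Separation gives a unit vector $a$ and $c\in(0,\rho/2]$ with $\langle v,a\rangle\le-2c$ on $\Sigma_\rho$. By compactness of $G$, there is $\tau\in(0,\delta/2]$ such that
$$\langle v,a\rangle\le-c\quad\text{whenever }(x,v)\in G,\ \|x\|\le2\tau,\ \|v\|=\rho.\tag{4.2}$$
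Let $O$ be the open ball with center $\tau a$ and radius $c\tau/\rho$. A pair of $G$ with $x\in O$ and $\|v\|=\rho$ would satisfy $\langle x,v\rangle<-c\tau+c\tau=0$. By Lemma 3.4(i), there is no such pair.

Put $\lambda:=c\tau/\rho^2$ and consider any $\lambda$-arc from $0$ with velocity $\tau a$. By (3.4) and (3.5), it has $\|x_t\|\le\tau$ and $\langle v_t,a\rangle\ge0$. Hence $\|v_t\|$ never reaches $\rho$, by (4.2). All these arcs stay in $G^\circ$, and complete ones exist. Their endpoints satisfy $\|x_1-\tau a\|=\lambda\|v_1\|<c\tau/\rho$, so $x_1\in O$.

Lemma 4.2 now shows that $\varphi$ is convex on $O$. The pairs over $O$ are therefore good and form a monotone set, so only one of them is mapped to $\tau a$ by $\pi_\lambda$. By Lemma 4.1, $G$ is monotone near $0$. Since $0\in\widehat\partial\varphi(0)$, the pair $0$ is good. This contradiction completes the proof. $\square$

Call a set $E\subset\mathbb R^n\times\mathbb R^n$ *removable* if the following is true for every $\varphi$ and every closed localization $G$ around any pair $\bar p$: if all pairs of $G^\circ\setminus E$ are good, then so is $\bar p$.

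**Theorem 4.4 (characterization of removable sets).** Let $\mathcal H^{n-1}(E)=0$. Then the following are equivalent:

**(i)** $E$ is removable.

**(ii)** $E$ contains no vertical segment.

In particular, every set with $\mathcal H^1(E)=0$ is removable. The same statements hold for variational $\sigma$-convexity with any fixed $\sigma\in\mathbb R$.

**Proof.** If $S\subset E$ and $\bar p$ is exceptional, then $E$ contains a vertical segment by Theorem 4.3. Thus (ii) implies (i).

Conversely, let $E$ contain $\{\bar x\}\times[\bar v-u,\bar v+u]$ with $u\ne0$. Take $\varphi$ from Example 2.5 with $K=\{0\}$, and an orthogonal matrix $R$ with $Ru=\|u\|e_n$. For the locally Lipschitz function $x\mapsto\|u\|\varphi(R(x-\bar x))+\langle\bar v,x\rangle$, the pair $(\bar x,\bar v)$ is exceptional, and all nearby exceptional pairs lie on the given segment. Hence $E$ is not removable.

The case of general $\sigma$ follows from Remark 2.4(iii), since $(x,v)\mapsto(x,v-\sigma x)$ is bi-Lipschitz and preserves vertical segments. $\square$

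Theorem 4.4 allows us to drop the hypotheses of the known second-order tests on a removable set. Recall the *combined second-order subdifferential*
$$\breve\partial^2\varphi(x,v)(w):=\{z\mid(z,-w)\in\widehat N_{\operatorname{gph}\partial\varphi}(x,v)\}.$$
Let $\sigma\ge0$. By [5, Theorems 5.2 and 5.4], a subdifferentially continuous function is variationally $\sigma$-convex at a pair if and only if it is prox-regular there and all nearby pairs of the graph satisfy
$$\langle z,w\rangle\ge\sigma\|w\|^2\quad\text{for all }w\in\mathbb R^n,\ z\in\breve\partial^2\varphi(x,v)(w).\tag{4.3}$$

**Corollary 4.5 (second-order test outside a removable set).** Let $\varphi$ be continuous relative to a closed domain, and let $\sigma\ge0$. Let $E$ be a closed set without vertical segments such that $\mathcal H^{n-1}(E)=0$. Then $\varphi$ is variationally $\sigma$-convex at $\bar p\in\operatorname{gph}\partial\varphi$ if and only if prox-regularity and (4.3) hold at all pairs of $\operatorname{gph}\partial\varphi\setminus E$ near $\bar p$.

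**Proof.** Variational $\sigma$-convexity at $\bar p$ passes to nearby pairs, so necessity follows from the quoted test. Conversely, since $E$ is closed, the test gives variational $\sigma$-convexity at all nearby pairs outside $E$. Apply Theorem 4.4. $\square$

**Remark 4.6 (discussion on sharpness).** By Example 2.7, zero $(n-1)$-dimensional measure cannot be replaced by finite measure in Theorems 4.3 and 4.4. By Example 2.8, closedness cannot be replaced by subdifferential continuity. Example 2.6 with $n\ge3$ shows that the exceptional segment may extend in one direction only, so regularity is needed in Theorem 4.3(iii). Finally, $\sigma$ must be the same at all pairs, as the functions $\|x\|^4$ and $-\|x\|^{3/2}$ show.

## 5. Convex Branches of Subdifferential Graphs

Examples 2.5 and 2.6 exhibit two causes of failure: several sheets meet, or a subgradient is not regular. This section shows that under (3.1) there are no others.

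**Theorem 5.1 (structure of the graph).** Let $G$ be a closed localization around $\bar p=(\bar x,\bar v)$ with $\mathcal H^{n-1}(S)=0$. Then there are an integer $m\ge1$, a neighborhood $M$ of $\bar p$ in $G$, and an open ball $B$ around $\bar x+\bar v$ with the following properties.

**(i)** For every $z\in B$, the equation $x+v=z$ has at least one and at most $m$ solutions in $M$. It has exactly $m$ solutions for $z$ outside a relatively closed $\mathcal H^{n-1}$-null set.

**(ii)** The pair $\bar p$ is good if and only if $m=1$ and $\bar v\in\widehat\partial\varphi(\bar x)$.

**(iii)** If $\mathcal H^{n-2}(S)=0$, then there are convex functions $\psi_1,\dots,\psi_m\colon\mathbb R^n\to\mathbb R$ and a neighborhood $W$ of $\bar p$ such that
$$G\cap W=\bigcup_{i=1}^m\operatorname{gph}\partial\psi_i\cap W,$$
with $\varphi(x)=\psi_i(x)$ on the $i$th piece. A pair $(x,v)\in G\cap W$ is exceptional if and only if it lies on at least two pieces or $v\notin\widehat\partial\varphi(x)$.

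**Proof.** Normalize as in Section 3 and put
$$B:=\operatorname{int}\mathbb B_\delta(0),\qquad M:=\{p\in G\mid\|p\|\le3\delta,\ \pi(p)\in B\},\qquad A:=\pi(S\cap M).$$
The map $\pi\colon M\to B$ is proper, so $A$ is relatively closed. By Lemma 3.4(i), all $p\in M$ have $\|p\|<\delta$, so $M$ is relatively open in $G^\circ$. By Lemma 3.3(ii) and (3.4), every segment in $B$ starting at $\pi(p)$, $p\in M$, lifts to a complete $1$-arc in $M$ starting at $p$. In particular, $\pi(M)=B$.

Over $B\setminus A$, the map $\pi$ is a proper local homeomorphism. The open set $B\setminus A$ is connected because free vectors are dense. Hence $\pi$ is a covering of some finite degree $m$ over this set. For $z\in A$, take a short vector $d$ free at $z$. Lemma 3.3(iii) maps the fiber over $z$ injectively into the fiber over $z+d$. This proves (i).

If $m=1$, then $\pi$ is injective on $M$. Any two pairs of $M$ are then joined by an arc, so $M$ is monotone by (3.2). Conversely, if $G$ is monotone near $0$, then $\pi$ is injective there. Since $\|p\|\le\|\pi(p)\|$ on $M$, this gives $m=1$. Now (ii) follows from Lemma 3.1(ii).

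For (iii), we first check that $B\setminus A$ is simply connected. Let $I\subset B\setminus A$ be a segment. The points $c$ for which $\operatorname{conv}(I\cup\{c\})$ meets $A$ lie in the image of $A\times I\times[1,\infty)$ under $(a,y,t)\mapsto y+t(a-y)$. This image is Lebesgue null because $\mathcal H^{n-2}(A)=0$. Every polygonal loop in $B\setminus A$ can therefore be contracted along a cone with a suitable apex in $B$.

The covering is thus trivial, with continuous sections $s_1,\dots,s_m$. By Lemma 3.3(i), each $s_i$ is an arc along every segment in $B\setminus A$. Every segment in $B$ is a limit of such segments. Hence $s_i$ extends to a $1$-Lipschitz section $B\to M$ that is an arc along every segment. Moreover, $M=\bigcup_i s_i(B)$, because a short arc from $p\in M$ with free velocity follows one of the sections for $t>0$.

Let $\Gamma_i:=s_i(\mathbb B_{\delta/3}(0))$. For $(x,v),(y,u)\in\Gamma_i$ we have $y+v\in B$, so we may put $q:=s_i(y+v)$. Apply the first inequality in (3.6) to the arc from $(x,v)$ to $q$, and the second to the arc from $(y,u)$ to $q$. This gives
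$$\varphi(x)+\tfrac12\|v\|^2+\langle v,y-x\rangle\le\Phi(q)\le\varphi(y)+\tfrac12\|v\|^2.$$
Consequently, the convex function
$$\psi_i(y):=\max\{\varphi(x)+\langle v,y-x\rangle\mid(x,v)\in\Gamma_i\}$$
agrees with $\varphi$ at the pairs of $\Gamma_i$, and $\Gamma_i\subset\operatorname{gph}\partial\psi_i$. Since $\pi$ is injective on $\operatorname{gph}\partial\psi_i$, the two sets coincide in $W:=\{p\mid\|p\|<\delta,\ \|\pi(p)\|<\delta/3\}$. This is the asserted decomposition.

Two sections cannot meet at a good pair, since by local injectivity they would then agree at points outside $A$. Near a pair that lies on only one piece, $G$ is monotone. The last assertion therefore follows from Lemma 3.1(ii). $\square$

Example 6.3 below shows that finite $(n-2)$-dimensional measure does not suffice in (iii) when $n\ge4$.

## 6. Applications to Local Optimality and Nonlinear Programming

Variational convexity is used in optimization because it makes stationarity sufficient for local optimality. That conclusion survives on all $\mathcal H^{n-1}$-null exceptional sets, including those that are not removable.

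**Theorem 6.1 (sufficiency of Fréchet stationarity).** Let $G$ be a closed localization around $(\bar x,\bar v)$, and let $\sigma\in\mathbb R$. Suppose that $\varphi$ is variationally $\sigma$-convex at all pairs of $G^\circ$ outside an $\mathcal H^{n-1}$-null set. If $\bar v\in\widehat\partial\varphi(\bar x)$, then
$$\varphi(x)\ge\varphi(\bar x)+\langle\bar v,x-\bar x\rangle+\frac\sigma2\|x-\bar x\|^2\quad\text{for all $x$ near $\bar x$}.$$

**Proof.** After a quadratic shift we may take $\sigma=0$ and normalize as in Section 3. Suppose that $\varphi(y_k)<0$ for some $y_k\to0$, and put $t_k:=\|y_k\|$. Since $0\in\widehat\partial\varphi(0)$, there are positive numbers $\eta_k\to0$ with $\varphi(x)\ge-\eta_k\|x\|$ on $\mathbb B_{2t_k}(0)$. Let $x_k$ minimize
$$\varphi(x)+\frac{2\eta_k}{t_k}\big(\max\{\|x\|-t_k,0\}\big)^2$$
over this ball. The function is negative at $y_k$ and nonnegative on the boundary. Hence $x_k$ is an interior point and $\varphi(x_k)<0$. Fermat's rule gives $v_k\in\widehat\partial\varphi(x_k)$ with $\|v_k\|\le4\eta_k$. For large $k$, the pair $(x_k,v_k)$ lies in $G\cap\mathbb B_\delta(0)$, which contradicts Lemma 3.4(ii). $\square$

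The exponent is again sharp: in Example 2.7 the exceptional set has finite measure and the stationary point is a strict maximizer.

Consider now the nonlinear program with $\mathcal C^2$ data
$$\text{minimize }\varphi_0(x)\quad\text{subject to}\quad\varphi_i(x)\le0\ \ (1\le i\le s),\qquad\varphi_i(x)=0\ \ (s<i\le l).\tag{6.1}$$
Let $C$ be its feasible set and $\varphi:=\varphi_0+\delta_C$, so that $\partial\varphi=\nabla\varphi_0+N_C$. As in [5], *variational sufficiency* at $\bar x$ means that $(\bar x,0)$ is good for $\varphi$.

Call a pair $(x,v)\in\operatorname{gph}\partial\varphi$ *degenerate* if the gradients of the active constraints at $x$ are linearly dependent. A nondegenerate pair has a unique KKT multiplier $y$ with $\nabla_xL(x,y)=v$, where $L:=\varphi_0+\sum_iy_i\varphi_i$. For such a pair and $\sigma\ge0$, consider the condition
$$\langle\nabla^2_{xx}L(x,y)w,w\rangle\ge\sigma\|w\|^2\quad\text{whenever }\langle\nabla\varphi_i(x),w\rangle=0\text{ for all $i$ with $i>s$ or $y_i>0$}.\tag{6.2}$$
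By [5, Theorem 7.3], applied to a tilted cost, $\varphi$ is variationally $\sigma$-convex at a nondegenerate pair if (6.2) holds at all nearby pairs of the graph.

**Corollary 6.2 (second-order conditions at degenerate points).** Let $0\in\partial\varphi(\bar x)$ and $\sigma\ge0$. Suppose that the degenerate pairs near $(\bar x,0)$ form an $\mathcal H^{n-1}$-null set, and that (6.2) holds at all the other nearby pairs.

**(i)** The point $\bar x$ is a local minimizer of (6.1) if and only if $-\nabla\varphi_0(\bar x)\in\widehat N_C(\bar x)$. In that case, $\varphi_0(x)\ge\varphi_0(\bar x)+\frac\sigma2\|x-\bar x\|^2$ for all $x\in C$ near $\bar x$.

**(ii)** If variational sufficiency fails at $\bar x$, then it fails at $\bar x$ for every cost $\varphi_0-\langle v,\cdot\rangle$ with $v\in\partial\varphi(\bar x)$ sufficiently small.

**Proof.** A closed localization exists by Remark 2.4(i). Nondegeneracy is an open condition, so $\varphi$ is variationally $\sigma$-convex at all nearby nondegenerate pairs. Assertion (i) follows from Fermat's rule and Theorem 6.1, and (ii) follows from Theorem 4.3(i). $\square$

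**Example 6.3 (a branched graph without multipliers).** Identify $\mathbb R^4$ with $\mathbb C^2$, and minimize $|\zeta|^2+\operatorname{Re}\omega$ subject to $\omega^2=\zeta^5$. The constraint gradients vanish at the origin, so no KKT multiplier exists there. At all other feasible points they are independent, and $C$ is locally the graph of a branch $h$ of $\zeta^{5/2}$. At those points the subgradients of $\varphi$ are
$$v=\big(2\zeta-y\,\overline{h'(\zeta)},\ 1+y\big),\qquad y\in\mathbb C.\tag{6.3}$$

The restriction of $\nabla^2_{xx}L$ to the tangent space does not depend on the choice of local equations. Using the equation $\omega=h(\zeta)$, we find that it equals $2|w_1|^2-\operatorname{Re}(\bar y\,h''(\zeta)w_1^2)$. This is nonnegative for small $\zeta$ and $v$, because $|y|\le2$ and $h''(\zeta)\to0$. Furthermore, $N_C(0)=\widehat N_C(0)=\{0\}\times\mathbb C$. The degenerate pairs thus form a two-dimensional plane, and Corollary 6.2 certifies that the origin is a local minimizer.

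However, no convex branch passes through $(0,0)$. Such a branch would give, by Proposition 2.2(ii), a continuous family of pairs $p(u)\in\operatorname{gph}\partial\varphi$, for small $u\in\mathbb C$, with $p(0)=0$ and $\pi(p(u))=(u,0)$. By (6.3), its first coordinate would satisfy $u=3\zeta(u)+O(|\zeta(u)|^{3/2})$. So $\zeta(u)$ would wind once around $0$ as $u$ runs over a small circle. But $\zeta=(\omega/\zeta^2)^2$ is the square of a continuous function on that circle, and its winding number is even.

Hence the conclusion of Theorem 5.1(iii) fails here, although $\mathcal H^2(S)<\infty$. Adding dummy variables gives the same effect for every $n\ge4$.

## 7. Conclusions and Future Research

For functions with closed localizations, variational convexity cannot fail at an isolated pair in dimension at least two. Among the sets of zero $(n-1)$-dimensional measure, vertical segments are the only obstruction to removability. On such sets, failure comes either from several sheets of the subdifferential graph or from a subgradient that is not regular, and only the second cause can destroy local optimality.

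We have not classified the removable sets of positive $(n-1)$-dimensional measure. The results of [3] for ordinary convexity suggest that size alone will not decide this question. It also remains to find the right notion of a small exceptional set in Hilbert spaces, where the compactness used to construct arcs is not available.
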